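# On the (In)tolerance of FruitChain Pools to Solo Miners

Claude

*Autonomous unpublished manuscript*

## Abstract

Miners in a proof-of-work blockchain can save money by validating transactions once and sharing the result. Stouka and Zacharias [CSF 23] argued that this saving centralizes the FruitChain protocol. They presented a pool of all $n$ miners as an equilibrium with virtual payoffs (EVP) against coalitions of $n-1$ parties. Their pool dissolves as soon as anybody is seen mining outside it.

We study how far this can be improved. We ask for one pool protocol that remains an EVP with sublinear error, against coalitions of size $t\ge2$, whenever an unknown set of at most $f$ miners run FruitChain on their own. In our model, validation has a fixed cost per round and its result can be copied. Our lower bounds cover all pools in which the parties agree on profits and solo miners are not censored. Let $\beta$ be the number of miners whose earnings pay for one validation. For $t>\beta$ we prove $f\le n-t-1$, so at $t=n-1$ not even one solo miner can be tolerated. For $t\ge e(\beta+1)$ we prove $f<e(\beta+1)(1+\ln(n/t))$.

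We also construct a pool that protects itself by deliberately pausing. For $t>\beta$ it tolerates $(1-o(1))\,e(\beta-1)\ln(n/t)$ solo miners as $n/t\to\infty$, and it is exactly optimal when fruits and blocks are sufficiently rare per round. For $t<\beta$ it tolerates any number of solo miners that leaves more than $\beta$ members.

## 1 Introduction

Mining pools are usually explained by the variance of block rewards. The FruitChain protocol of Pass and Shi [8] reduces this variance by paying for *fruits*, which are much easier to find than blocks. Stouka and Zacharias [10] pointed to a second motive for pooling. Before it can hash, a miner must build an *instance*: it must select a chain, collect fruits and validate transactions. A pool needs to do this only once for all its members.

The pool of [10] contains every miner, and its members disband when they see a fruit or block mined on a foreign instance. A single miner who ignores the pool and runs FruitChain therefore ends all cost sharing. An open network is likely to contain such miners, and the designer of a pool cannot know how many. One would expect a better pool to let them be and divide its costs among the rest.

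We show that this expectation fails. Suppose that two members collude. One stays in the pool, while the other poses as a solo miner and obtains the validation results from its partner. The pair now pays one share of the cost instead of two. To deter this with fees, the pool must double each share whenever one more solo miner appears. It must do so even when that miner is genuine, because it cannot tell the difference. After logarithmically many doublings, a coalition prefers to leave.

The pool has a better deterrent than fees, which is to stop working. During a pause a genuine solo miner keeps mining, so an impostor must keep mining too and must pay for its own validation. Our results measure how much this helps.

*Our results.* Let $g$ be a miner's expected earnings per round, net of hashing costs. Let $C$ be the cost of building an instance, and let $\beta=C/g$. We assume that the results of this work can be copied between miners (Section 3.2). We call a protocol *fair* if, when nobody deviates, the parties agree on profits and solo miners earn what they would in FruitChain. Let $f^*$ be the largest $f$ for which a fair protocol is an EVP with sublinear error against coalitions of size $t$, for every set of at most $f$ solo miners. Throughout, $2\le t\le n-1$.

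1. We prove a lower bound for all fair protocols, whatever their leadership, payments and monitoring (Theorems 2 and 3). If $t>\beta$, then $f^*\le n-t-1$. If $t\ge e(\beta+1)$, then
$$f^*<e(\beta+1)\bigl(1+\ln(n/t)\bigr).$$

2. We construct a pausing pool and analyze it against every adversary in the model, including majority coalitions that rewrite the chain (Theorems 1 and 3). For $t>\beta$ and $n/t\to\infty$, it gives
$$f^*\ge(1-o(1))\max\{e(\beta-1),\,1/\ln2\}\,\ln(n/t).$$
Hence the constant $e$ is optimal for large $\beta$. When fruits and blocks are sufficiently rare per round, this pool attains $f^*$ exactly.

3. We find a threshold at the break-even size (Theorem 3). For fixed $\beta$ and $t$, we have $f^*=n-O(1)$ if $t<\beta$, and $f^*=\Theta(\log n)$ if $t>\beta+1$.

4. We determine the error beyond the threshold (Theorem 4). Fix $\beta$ and $t>\beta+1$, and let $f=o(n)$ exceed a suitable multiple of $\log n$. The least error per round of a fair protocol is then $(1+o(1))(t-1)C/n$. This is the gain of a coalition in which all members but one ride for free.

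The profitability assumption of [10] corresponds to $\beta<\sqrt n$. In that range, $O(\sqrt n\log n)$ solo miners defeat every fair pool once $t\ge e(\sqrt n+1)$.

*Other related work.* Kiayias and Stouka [4] introduced EVP. Our closest predecessor is [10], from which we take the cost model and the idea of dissolving a pool after a deviation. We do not use its equilibrium theorem. Our treatment differs in two respects:

- In [10], one pool is analyzed under full participation. We prove bounds for all fair pools under unknown participation.
- In [10], every foreign fruit is evidence of cheating. Our pool must accept foreign fruits, so it needs statistical tests and pauses.

Abraham, Dolev, Gonen and Halpern [1] defined equilibria that withstand both coalitions and faulty players. Wong et al. [11] showed that realistic cooperative services cannot be optimal for rational nodes under every pattern of Byzantine failures. Our solo miners have only one behavior, which is to follow FruitChain, and the number that can be tolerated turns out to depend on the costs.

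The closest idea to our lower bound is due to Mazorra and Della Penna [7, Proposition 3]. They show that a Sybil-proof division of a reward must halve each share whenever another identity appears. Mazorra [6] studies Sybil attacks on cost sharing. In our setting a coalition hides members instead of inventing them, and pauses change the growth rate and can remove the growth altogether. The sharing of one purchase among several consumers is studied by Bakos, Brynjolfsson and Lichtman [2]. Enforcing cooperation by a cumulative statistical test goes back to Radner [9].

## 2 Framework

We recall the framework of [4, 10], which builds on the execution model of [3].

### 2.1 Notation

The security parameter is $\kappa$. The number of rounds is a fixed polynomial $N\ge\kappa^2$, and we set $\Delta=\sqrt N\log\kappa$. All other parameters are independent of $\kappa$. In formal statements and proofs, $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to\infty$, and hidden constants may depend on those parameters. A probability is *overwhelming* if it is $1-\mathsf{negl}(\kappa)$.

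### 2.2 Protocol Execution Model

The parties $P_1,\dots,P_n$ are identified with their indices. They run in synchronous rounds, and an environment $\mathcal Z$ gives them transactions. A probabilistic polynomial-time adversary $\mathcal A$ controls a coalition $\mathbf C$ chosen at the start. The other parties are *honest*.

A message diffused by an honest party reaches everybody by the end of the round. The adversary chooses the delivery order and may deliver its own messages to only some parties. Every two parties also share an authenticated channel. An execution is *honest* if no party deviates, whatever the delivery order.

### 2.3 Coalition-safe Equilibria with Virtual Payoffs

Let $U_i^v$ be the rewards of $P_i$ in the final view of $P_v$, minus the costs of $P_i$. Let $U^{\max}_{\mathbf C}$ and $U^{\min}_{\mathbf C}$ be the maximum and minimum of $\sum_{i\in\mathbf C}U_i^v$ over $v\notin\mathbf C$. The adversary $\mathcal H_{\mathbf C}$ follows the protocol and delivers its own messages first.

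**Definition 1** ([4])**.** A protocol is a *$(t,0,\epsilon')$-EVP* if, for every $\mathcal Z$ and every $\mathcal A$ that controls a set $\mathbf C$ of at most $t$ parties, two independent executions satisfy
$$U^{\max}_{\mathbf C}(\mathcal E_{\mathcal Z,\mathcal A})\le U^{\min}_{\mathbf C}(\mathcal E_{\mathcal Z,\mathcal H_{\mathbf C}})+\epsilon'$$
with overwhelming probability.

## 3 The FruitChain Protocol

### 3.1 Overview of the FruitChain Protocol

An *instance* consists of a pointer to the last block of a chain, a pointer to a block from which a fruit would *hang*, a collision-resistant digest of a set of fruits, and a record of transactions. A *mining query* sends an instance and a $\kappa$-bit nonce to the random oracle. A new query yields a fruit with probability $p_f$ and, independently, a block with probability $p_b$, where $0<p_f,p_b<1$. Each party can make $q$ queries per round, at cost $C_{\mathsf{ro}}$ each.

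Blocks contain fruits, subject to a *recency rule* with parameter $r\ge2$. In a valid chain, a fruit in the block of height $b$ must hang from a block of the same chain of height greater than $b-r\kappa$. Each distinct fruit in a party's chain pays $R_f$, in that party's view, to the beneficiary named in its record.

In every round, a party that follows FruitChain builds one instance. This instance extends a longest valid chain, hangs from the block $\kappa$ positions below the end (or from genesis), includes all recent fruits missing from the chain, and names the party as beneficiary. The party makes $q$ queries with random nonces. It diffuses the fruits it finds and at most one new block, and it relays the blocks it has received.

### 3.2 FruitChain with Shared Preparation

Each round has two phases, and the adversary moves last in each.

- In the *preparation phase*, parties exchange messages over the authenticated channels. A party becomes *ready* for the round either by *preparing*, at cost $C>0$, or by being *supplied* by a ready party, at no cost.
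- In the *mining phase*, ready parties build instances of their choice and mine. Other parties cannot query the random oracle. Every party can diffuse messages.

These rules also bind the adversary. They adapt the model of [10] in three ways.

1. The costs of the longest chain, fruit set and transaction oracles are merged into one charge $C$. Apart from this charge, checking blocks and fruits is free. This is exact when the whole cost lies in transaction validation.
2. The need to be ready replaces the restriction of [10] to $\mathcal O_{\mathsf{tx}}$-respecting adversaries. Both exclude mining for which nobody validates [5]. The preparation phase replaces the assumption that the pool leader is activated first.
3. Supplied results are correct and reusable: a supplied party can build the same instance as if it had prepared. This idealizes the pool of [10], whose members receive the record and the fruit set in the clear.

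We write
$$g=q(p_fR_f-C_{\mathsf{ro}}),\qquad \beta=C/g,$$
and assume $g>0$, $\beta<n$ and $2\le t\le n-1$.

A *pool protocol* is any protocol in this model. It may treat parties unequally, transfer or destroy rewards, and incur further costs. We require only that profits are polynomially bounded, and that the rewards in any one view sum to at most $R_f$ times the number of fruits mined.

### 3.3 Solo Miners

A *solo miner* prepares in every round, follows FruitChain and ignores the authenticated channels. For a pool protocol $\Pi$ and a set $F$ of parties, $\Pi[F]$ is the profile in which the parties in $F$ are solo miners and the others, called *members*, run $\Pi$. The members are not told $F$.

**Definition 2** (Tolerance)**.** $\Pi$ is an *$f$-tolerant $(t,0,\epsilon')$-EVP* if, for every $F$ with $|F|\le f$, the profile $\Pi[F]$ satisfies Definition 1 for all coalitions of members.

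**Definition 3** (Fairness)**.** $\Pi$ is *fair* if, for every environment and every set $F$ of any size, there are numbers $w_i(F)$, possibly depending on $\kappa$, such that:

1. in every honest execution of $\Pi[F]$, both $E[\min_vU_i^v]$ and $E[\max_vU_i^v]$ equal $Nw_i(F)\pm o(N)$;
2. $w_i(F)\ge g-C$ for every $i\in F$.

The first condition says that profits essentially depend neither on the observer nor on the delivery order. The second says that the pool does not censor solo miners.

We denote by $f^*$ the largest integer $f<n-\beta$ for which some fair protocol is an $f$-tolerant $(t,0,o(N))$-EVP. The restriction $f<n-\beta$ leaves enough members to make a profit.

## 4 The Pausing Pool Protocol

In our pool, the members take turns preparing and each keeps its own rewards. No payments are needed. The pool pauses in a fraction of the rounds that depends on how many parties have joined.

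### 4.1 Definition of a Schedule

Suppose that $m$ members pause in a fraction $x_m$ of the rounds. Each then earns $g(1-\ell_m)$ per round, where
$$\ell_m=x_m+(1-x_m)\frac\beta m.\tag{1}$$
We call $\ell_m$ the *loss* of a member.

**Definition 4** (Schedule)**.** For $f<n-\beta$, a *schedule* is a vector $x=(x_m)_{n-f\le m\le n}$ with entries in $[0,1]$. It is *balanced* if
$$t\,\ell_m\le\beta\tag{S}$$
for all $m$, and
$$(j+h)\,\ell_{m+j}\le h\,\ell_m+\frac{j}{j+h}\,\beta x_m\tag{H}$$
for all $j,h\ge1$ with $j+h\le t$ and all $n-f\le m\le n-j$. Its *defect* $D(x)$ is the largest violation of these inequalities, or $0$ if it is balanced.

Inequality (S) says that a coalition does not gain by seceding. Inequality (H) says that it does not gain by hiding $j$ members as solo miners while $h$ members stay. The factor $j/(j+h)$ appears because, during a pause, all $j+h$ parties can work on the fruits expected from the hidden ones.

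### 4.2 Protocol Description

The rounds are grouped into *epochs* of $L=2L_0\kappa$ rounds. The constant $L_0$ is chosen in Claim 1.1. A party *sights* a valid fruit or block in the first round in which it mines or receives it. Receiving a fruit inside a block counts.

A member's *anchor* $B_d$ is the first block that it mines in epoch $d$ during a round in which it sights no other block. To *dissolve*, a member sends DISSOLVE to everybody and acts as a solo miner from then on. A member that receives DISSOLVE also dissolves. Thus all honest members dissolve within two rounds of the first one.

> **Set-up** (first preparation phase).
>
> 1. Send JOIN to everybody. Let $S$ be the set of parties from which JOIN was received, including oneself.
> 2. Send $S$ to everybody. Dissolve if $|S|<n-f$, or if some party in $S$ does not report the same set.
> 3. Set $u=1-x_{|S|}$. Round $T$ is *active* if $\lfloor uT\rfloor>\lfloor u(T-1)\rfloor$, and is a *pause* otherwise. The parties in $S$ are *on duty* in the active rounds in cyclic order.
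>
> **In an active round.** If on duty, prepare and supply the parties in $S$. Otherwise, dissolve unless supplied by the party on duty. Then mine as in FruitChain, with oneself as beneficiary.
>
> **In a pause.** Update the chain and the fruit set, but do not prepare, supply or mine.
>
> **At the end of epoch $d$,** set $T=dL$ and dissolve unless the following tests pass.
>
> - (T1) The anchor $B_d$ exists. If $d\ge2$, it is a descendant of $B_{d-1}$ and is at least $r\kappa$ blocks higher.
> - (T2) The number of fruits sighted so far is within $\sqrt T\log\kappa$ of $qp_f\bigl(|S|\lfloor uT\rfloor+(n-|S|)T\bigr)$.
> - (T3) If $d\ge2$, every fruit sighted in epoch $d$ hangs from a known descendant of $B_{d-1}$.

**Figure 1:** The protocol $\Pi_x$ for a member.

**Remark 1.** The tests never ask who mined a fruit, so a coalition cannot evade them by using fresh keys.

## 5 $\Pi_x$ as an EVP

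Test (T2) fixes the number of fruits that a coalition shows. The main difficulty is that it may mine further fruits in secret and reveal them at the end, on a different chain. The anchors ensure that it then forfeits the fruits that it showed over the same period.

**Theorem 1.** *Let $f<n-\beta$, and let $x$ be a schedule with all $x_m<1$. Then $\Pi_x$ is fair, and it is an $f$-tolerant $(t,0,\epsilon')$-EVP with*
$$\epsilon'=D(x)\,gN+O(\sqrt N\log\kappa).$$

*Proof.* We attribute each fruit to the party that first made its query. Following [3], we condition on two events of overwhelming probability.

- (E1) There are no collisions in the random oracle or the digest, and all honest queries are new. Every valid fruit or block results from a query, made after the blocks it points to were mined.
- (E2) For every party and every interval of rounds, the number of fruits mined is within $2\Delta$ of $p_f$ times the number of new queries.

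Event (E1) follows from collision resistance and a union bound over polynomially many queries. For (E2), see Appendix A. Note also that $L=O(\Delta)$.

Fix $F$ and put $m=n-|F|$. We first compute the honest profits.

**Claim 1.1.** *In an honest execution, with overwhelming probability, each solo miner has profit $N(g-C)\pm O(\Delta)$ in every view. Each member has profit $gN(1-\ell_m)\pm O(\Delta)$ if $|F|\le f$, and $N(g-C)\pm O(\Delta)$ otherwise.*

*Proof of Claim 1.1.* All parties begin each round with chains of equal length. This length grows by one in each round in which a block is found. Call a block *lone* if no other party finds a block in its round. A lone block is the only block of its height, so every later block descends from it.

Let $|F|\le f$, and consider the execution with the tests disabled. In each active round, a given member mines a lone block with probability at least $p_b(1-p_b)^{nq}$, independently across rounds. Since all $x_m<1$, we can choose $L_0$ so that, except with probability $Ne^{-\Omega(\kappa)}$, every member mines more than $r\kappa$ lone blocks in each half of each epoch.

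Then $B_{d-1}$ is mined in the first half of epoch $d-1$. By the start of epoch $d$, every party's chain extends it by more than $r\kappa$ blocks. Hence (T1) and (T3) would pass. Test (T2) would pass by Appendix A. So, with the tests enabled, nobody dissolves.

A fruit is still recent in the first later round in which a block is found, and all blocks of that round include it. Thus every final chain contains all fruits except some from the last $O(L)$ rounds. A member mines in $uN\pm1$ rounds and prepares in $uN/m\pm O(1)$ rounds. The stated profits follow from (E2).

If $|F|>f$, all members dissolve at set-up, and the same inclusion argument applies. ⊣

Claim 1.1 implies that $\Pi_x$ is fair. Now let $|F|\le f$, and let $\mathcal A$ control $s\le t$ members. Let $\mathcal C^*$ be the final chain of any honest party. We bound the coalition's profit according to $\mathcal C^*$.

Suppose that some honest member $P$ passes the tests of at least one epoch, and that its set $S$ contains a corrupted party. Then all honest members belong to $S$ and hold the same set, and no solo miner belongs to it. Put
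$$h=|S\cap\mathbf C|\ge1,\qquad j=s-h,\qquad m'=|S|=m-j\ge n-f,\qquad \nu=hu+j.$$
Anchors and sightings below are those of $P$. Let $d_2$ be the number of epochs whose tests $P$ passes. Let $d_1\le d_2$ be the largest index with $B_{d_1}\in\mathcal C^*$, or $0$ if there is none. Set $T_1=d_1L$ and $T_2=d_2L$. If there is no such member $P$, set $T_1=T_2=\nu=0$.

In either case, no honest party supplies the coalition after round $T_2+L+2$.

Divide the execution into the periods $(0,T_1]$, $(T_1,T_2]$ and $(T_2,N]$. For $a=1,2,3$, let $Q_a$ be the number of new mining queries of the coalition in period $a$. Let $K_a$ be the number of rounds of that period in which some corrupted party prepares.

Let $X(T)$ be the number of coalition fruits sighted by round $T$. Up to round $T_2-2$, all honest members follow the schedule. Subtracting the honest parties' fruits from the count in (T2), and using (E2), gives
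$$X(T)=qp_f\nu T\pm O(\Delta)\qquad\text{for every multiple }T\le T_2\text{ of }L.\tag{2}$$

**Claim 1.2.** *The number of coalition fruits in $\mathcal C^*$ is at most*
$$p_f\bigl(q\nu T_1+Q_2-q\nu(T_2-T_1)+Q_3\bigr)+O(\Delta).$$

*Proof of Claim 1.2.* If $T_2=0$, this follows from (E2). Otherwise, call a fruit *early* if it was mined in an epoch numbered at most $d_1-2$, and *late* if not.

Consider an early fruit in $\mathcal C^*$. It hangs from a block of $\mathcal C^*$ that was mined before $B_{d_1-1}$. By (T1), $B_{d_1-1}$ also lies on $\mathcal C^*$, so that block is lower than $B_{d_1-1}$. By the recency rule and (T1), the fruit lies in an ancestor of $B_{d_1}$. Since $P$ mined $B_{d_1}$, it sighted the fruit by round $T_1$. Hence $\mathcal C^*$ contains at most $X(T_1)$ early coalition fruits.

By (E2), the coalition mines at most $p_f(Q_2+Q_3)+O(\Delta)$ late fruits. Now consider the coalition fruits sighted in epochs $d_1+2,\dots,d_2$. By (2), there are $qp_f\nu(T_2-T_1)\pm O(\Delta)$ of them. By (T3) and (T1), each hangs from a descendant of $B_{d_1+1}$, so each is late. None is in $\mathcal C^*$, because $B_{d_1+1}\notin\mathcal C^*$. Subtracting them proves the claim. ⊣

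Honest fruits pay honest parties, and $\Pi_x$ makes no transfers. So the coalition's profit is at most $W_1+W_2+W_3+O(\Delta)$, where
$$\begin{aligned}
W_1&=R_fp_f\,q\nu T_1-C_{\mathsf{ro}}Q_1-CK_1,\\
W_2&=R_fp_f\bigl(Q_2-q\nu(T_2-T_1)\bigr)-C_{\mathsf{ro}}Q_2-CK_2,\\
W_3&=R_fp_fQ_3-C_{\mathsf{ro}}Q_3-CK_3.
\end{aligned}$$

**Claim 1.3.** *Let $V=g\bigl(s(1-\ell_m)+D(x)\bigr)$. Each $W_a$ is at most $V$ times the length of period $a$, plus $O(\Delta)$.*

*Proof of Claim 1.3.* An empty period contributes $0$, so we consider only nonempty ones.

**Period 1.** By (2) and (E2), $Q_1\ge q\nu T_1-O(\Delta)$. At most $squT_1$ of these queries fall in active rounds. Since $\nu-su=jx_{m'}$, at least $qjx_{m'}T_1-O(\Delta)$ fall in pauses. A pause allows the coalition at most $sq$ queries, and only if it prepares. The coalition must also prepare whenever one of its parties is on duty, because $P$ was supplied in those rounds. Therefore
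$$K_1\ge\Bigl(\frac js\,x_{m'}+\frac{hu}{m'}\Bigr)T_1-O(\Delta).$$
Using $u(1-\beta/m')=1-\ell_{m'}$, we obtain
$$W_1\le gT_1\Bigl(s-h\ell_{m'}-\frac js\,\beta x_{m'}\Bigr)+O(\Delta)\le VT_1+O(\Delta).$$
For $j\ge1$, the last step holds because (H) is violated by at most $D(x)$. For $j=0$, it holds because $h=s$ and $m'=m$.

**Period 2.** We have $Q_2\le sq\bigl(u(T_2-T_1)+1+K_2\bigr)$ and $\nu\ge su$. Hence
$$W_2\le\frac gq\bigl(Q_2-q\nu(T_2-T_1)\bigr)-CK_2\le(sg-C)K_2+O(1).$$

**Period 3.** We have $Q_3\le sq(K_3+L+2)$, so $W_3\le(sg-C)K_3+O(\Delta)$.

Finally, $V\ge0$ because $\ell_m\le1$. Also $V\ge sg-C$, because $s\ell_m\le t\ell_m\le\beta+D(x)$. Since $K_a$ is at most the length of period $a$, the bounds for the last two periods follow. ⊣

Thus $U^{\max}_{\mathbf C}\le VN+O(\Delta)$ under $\mathcal A$. By Claim 1.1, $U^{\min}_{\mathbf C}\ge sgN(1-\ell_m)-O(\Delta)$ under $\mathcal H_{\mathbf C}$. The theorem follows. ∎

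## 6 A Lower Bound for All Fair Pools

We now show that every fair protocol obeys inequalities close to (1), (S) and (H). Define
$$\pi=1-(1-p_f)(1-p_b),\qquad \eta=\bigl((1-\pi)^{-tq}-1\bigr)\frac{C+tqC_{\mathsf{ro}}}{g},$$
$$c_{j,h}=\min\Bigl\{\beta,\ \frac{j}{j+h}\beta+\eta\Bigr\}.$$
Here $\pi$ is the probability that a query is a *hit*, that is, yields a fruit or a block. The quantity $\eta$ tends to $0$ when $p_f,p_b\to0$ with $p_fR_f$ and the other parameters fixed. Our main bounds use only $c_{j,h}\le\beta$.

**Theorem 2.** *Let $f\le n-t$, and let $\Pi$ be a fair protocol that is an $f$-tolerant $(t,0,\varepsilon gN)$-EVP. For $n-f\le m\le n$ there are numbers $\lambda_m$ and $y_m\in[0,1]$ that satisfy, up to additive terms $o(1)$,*
$$\lambda_m\ge y_m+(1-y_m)\frac\beta m,\tag{3}$$
$$t\lambda_m\le\beta+\varepsilon,\tag{4}$$
$$(j+h)\lambda_{m+j}\le h\lambda_m+c_{j,h}\,y_m+\varepsilon.\tag{5}$$
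*Inequality (5) holds for all $j,h\ge1$ with $j+h\le t$ and $m+j\le n$.*

*Proof.* Fix an environment that ignores the adversary, and fix a delivery order. Let $\mathcal E(F)$ be the resulting honest execution of $\Pi[F]$. Let $y_i(F)$ be the expected fraction of its rounds in which $P_i$ is not ready. Define $\lambda_m$ and $y_m$ as the averages of $1-w_i(F)/g$ and of $y_i(F)$ over all pairs $(F,i)$ with $|F|=n-m$ and $i\notin F$.

Profits are polynomially bounded, so we may take expectations in Definition 1. Suppose that $|F|\le f$ and that a coalition $\mathbf C$ of at most $t$ members can obtain $E[U^{\max}_{\mathbf C}]\ge NV-o(N)$ in $\Pi[F]$. Then fairness gives
$$V\le\sum_{i\in\mathbf C}w_i(F)+\varepsilon g+o(1).\tag{6}$$

**Claim 2.1.** *Inequality (3) holds.*

*Proof of Claim 2.1.* A mining query has expected net value at most $g/q$. So, in any one view of $\mathcal E(F)$, the expected total profit is at most $g$ times the expected number of ready party-rounds, minus the expected cost of all preparations.

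Each solo miner contributes $N(g-C)$ to this bound. By fairness it also receives that much, up to $o(N)$. Solo miners supply nobody, so some member prepares in every round in which any member is ready. The expected number of preparations by members is therefore at least $\frac Nm\sum_{i\notin F}(1-y_i(F))$. Hence
$$\sum_{i\notin F}w_i(F)\le\Bigl(g-\frac Cm\Bigr)\sum_{i\notin F}\bigl(1-y_i(F)\bigr)+o(1).$$
Divide by $mg$ and average over $F$. ⊣

**Claim 2.2.** *Inequality (4) holds.*

*Proof of Claim 2.2.* Let $\mathbf C$ consist of $t$ members. They behave as solo miners, except that only one prepares and it supplies the others. The honest parties' views are distributed as in $\mathcal E(F\cup\mathbf C)$. By fairness, the coalition obtains
$$V=t(g-C)+(t-1)C=tg-C.$$
Apply (6), and average over $F$ and $\mathbf C$. ⊣

**Claim 2.3.** *Inequality (5) holds.*

*Proof of Claim 2.3.* Take disjoint sets $F,J,I$ of sizes $n-m-j$, $j$ and $h$, and put $s=j+h$. In $\Pi[F]$, the coalition $I\cup J$ simulates $\mathcal E(F\cup J)$. The parties in $I$ run $\Pi$, and those in $J$ pose as solo miners.

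Call a round *dry* if $\Pi$ leaves no party of $I$ ready. In any other round, a ready party of $I$ supplies $J$, so simulating $J$ costs only $jqC_{\mathsf{ro}}$. We show that a dry round can be simulated at expected cost at most $jqC_{\mathsf{ro}}+gc_{j,h}$.

If $c_{j,h}=\beta$, one party of $J$ prepares and supplies the others.

Otherwise, put $\theta=\frac js(1-\pi)^{-hq}$. By the definition of $\eta$,
$$\theta(C+sqC_{\mathsf{ro}})\le jqC_{\mathsf{ro}}+g\Bigl(\frac js\beta+\eta\Bigr)=jqC_{\mathsf{ro}}+gc_{j,h}.\tag{7}$$
The right side is less than $C+sqC_{\mathsf{ro}}$, so $\theta<1$.

Genuine solo miners in $J$ would make $jq$ queries, which we call *slots*. The instance of each slot is fixed before mining starts. Their messages and later behavior depend on these queries only through the set $A$ of slots that hit, and the nonces and hashes of those hits. A given set $A$ occurs with probability
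$$p(A)=\pi^{|A|}(1-\pi)^{jq-|A|}.$$

With probability $1-\theta$, the coalition makes no queries and reports no hits to the simulated miners. With probability $\theta$, it prepares once and supplies all its parties. The parties in $I$ are idle under $\Pi$, so $sq$ queries are available. The coalition makes one query for each slot, and spends the other $hq$ on one uniformly random slot, all with random nonces.

Given that the coalition prepares, the probability of exactly one hit in each slot of $A$ and none elsewhere is
$$\pi^{|A|}(1-\pi)^{sq-|A|}\Bigl(1+hq\cdot\frac{|A|}{jq}\Bigr)=p(A)(1-\pi)^{hq}\Bigl(1+\frac{|A|h}{j}\Bigr).$$
If this happens for a nonempty $A$, the coalition reports the hits with probability $(1+h/j)/(1+|A|h/j)$. In all other cases it reports none. So each nonempty $A$ is reported with probability
$$\theta\,p(A)(1-\pi)^{hq}\,\frac sj=p(A).$$
The empty set then has the correct probability too. The reported nonces and hashes have the correct conditional distribution, and nobody repeats a discarded query except with negligible probability. Thus the simulation is faithful, and (7) bounds its expected cost.

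The expected fraction of dry rounds is at most $y_i(F\cup J)$ for each $i\in I$. By fairness, the expected rewards of $J$ are at least $jN(g+qC_{\mathsf{ro}})-o(N)$. So the coalition obtains
$$V=\sum_{i\in I}w_i(F\cup J)+jg-\frac{gc_{j,h}}h\sum_{i\in I}y_i(F\cup J).$$
Apply (6), divide by $g$, and average over all triples $(F,J,I)$. This gives
$$h(1-\lambda_m)+j-c_{j,h}y_m\le s(1-\lambda_{m+j})+\varepsilon+o(1),$$
which is (5). ⊣

The three claims prove the theorem. ∎

**Remark 2.** If $\varepsilon$ is bounded, then (3) and (4) show that the $\lambda_m$ are bounded. We can therefore pass to a subsequence of values of $\kappa$ along which all quantities converge. The limits satisfy (3)–(5) exactly, and we use Theorem 2 in this form.

## 7 The Number of Solo Miners That Can Be Tolerated

It remains to solve the two systems of inequalities.

**Theorem 3.** *If $t>\beta$, the following hold.*

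*(i) $f^*\le n-t-1$.*

*(ii) Let $2\le s\le t$ be an integer with $\gamma_s:=s/(1+c_{s-1,1})>1$. Then*
$$\Bigl\lfloor\frac{f^*}{s-1}\Bigr\rfloor\le\frac{\ln(n/t)}{\ln\gamma_s}.$$
*In particular, if $t\ge e(\beta+1)$, then $f^*<e(\beta+1)\bigl(1+\ln(n/t)\bigr)$.*

*(iii) For $a>1$, put $\beta'=(1-1/a)\beta$ and $M=\max\{e(\beta'-1),\,1/\ln2\}$. Then*
$$f^*\ge\Bigl\lfloor M\ln\frac{n}{2at}\Bigr\rfloor.$$

*(iv) There is $\eta_0>0$, depending only on $n,t,\beta$, such that if $\eta\le\eta_0$, then $f^*$ equals the largest $f$ that admits a balanced schedule.*

*If instead $t<\beta$, then:*

*(v) $f^*=\lceil n-\beta\rceil-1$, the largest value allowed. It is attained by a pool in which each of $m$ members earns at least $g-\frac{\beta}{\beta-t}\cdot\frac Cm-o(1)$ per round.*

*Proof.* An $f$-tolerant protocol is also tolerant for every smaller $f$. Moreover $f^*\ge0$, since the schedule $x_n=0$ is balanced. When $m\ge t>\beta$, inequality (3) implies
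$$\lambda_m\ge\beta/m\qquad\text{and}\qquad\lambda_m\ge y_m.\tag{8}$$

**Part (i).** Suppose that $f^*\ge n-t$, and apply Theorem 2 with $f=n-t$ and $\varepsilon\to0$. At $m=t$, inequalities (3) and (4) force $y_t=0$ and $\lambda_t=\beta/t$. Then (8), and (5) with $j=h=1$, give
$$\frac{2\beta}{t+1}\le2\lambda_{t+1}\le\frac\beta t.$$
This is false for $t\ge2$.

**Part (ii).** By (i), Theorem 2 applies with $f=f^*$. Take $h=1$ and $j=s-1$ in (5), and use $y_m\le\lambda_m$. This yields $\lambda_m\ge\gamma_s\lambda_{m+s-1}$. Iterating $d=\lfloor f^*/(s-1)\rfloor$ times, and using (4) and (8), gives
$$\frac\beta t\ge\lambda_{n-d(s-1)}\ge\gamma_s^d\lambda_n\ge\gamma_s^d\,\frac\beta n.$$
This is the first assertion. For the second, take $s=\lceil e(\beta+1)\rceil\le t$. Then $\gamma_s\ge s/(1+\beta)\ge e$, so $d\le\ln(n/t)$. Finally, $f^*<(s-1)(d+1)$ and $s-1<e(\beta+1)$.

**Part (iii).** Let $f$ be the stated value, and assume $f\ge1$. Then $n>2t$. Since $M\le et$ and $\ln z\le z/e$, we have $f\le n/(2a)<n/2$. In particular, $n-f>t>\beta$.

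Choose the schedule whose losses are
$$\ell_m=\frac\beta t\,e^{-(m-n+f)/M}.$$
These satisfy $a\beta/m\le2a\beta/n\le\ell_m\le\beta/t<1$. So (S) holds, and solving (1) gives
$$(1-1/a)\,\ell_m\le x_m=\frac{\ell_m-\beta/m}{1-\beta/m}<1.$$
With $s=j+h$, inequality (H) therefore follows from
$$s\,e^{-j/M}\le s-j+\frac{j\beta'}{s}.\tag{9}$$

If $s\le\beta'$, this is immediate, so let $s>\beta'$. For fixed $s$, the left side of (9) is convex in $j$, the right side is affine, and they agree at $j=0$. It suffices to check $j=s-1$. There the right side equals $1+\beta'-\beta'/s\ge\max\{1,\beta'\}$.

If $M=1/\ln2$, the left side is $s2^{1-s}\le1$. Otherwise $M=e(\beta'-1)$ and $\beta'>1$. The left side is then at most $\beta'$, because
$$\ln\frac s{\beta'}\le\frac{s}{e\beta'}\le\frac{s-1}{e(\beta'-1)}.$$
So the schedule is balanced, and Theorem 1 applies.

**Part (iv).** Let $f_0$ be the largest $f$ that admits a balanced schedule. By (S), such a schedule has all $x_m<1$. So Theorem 1 and (i) give $f_0\le f^*\le n-t-1$.

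For $f=f_0+1$, the defect is continuous and positive on the cube $[0,1]^{f+1}$. Let $2\eta_0$ be its minimum. Suppose that $\eta\le\eta_0$ and $f^*\ge f$. Take $\lambda_m,y_m$ from Theorem 2, and define $x_m$ by setting $\ell_m=\lambda_m$ in (1). By (3) and (4), $y_m\le x_m<1$ and (S) holds. By (5), inequality (H) is violated by at most $\eta$. Hence $D(x)\le\eta_0$, a contradiction.

**Part (v).** For all $m>\beta$, set
$$x_m=\frac{\beta t}{m(\beta-t)+\beta t}<1.$$
Then (1) gives
$$\ell_m=\frac{\beta x_m}t\le\frac{\beta^2}{m(\beta-t)},$$
and $\ell_m$ decreases with $m$. Thus (S) holds. Inequality (H) holds because
$$(j+h)\ell_{m+j}\le h\ell_m+\frac jt\,\beta x_m$$
and $j+h\le t$. Theorem 1 and Claim 1.1 complete the proof. ∎

**Remark 3.** Taking $a=\ln(n/t)$ in (iii) gives the asymptotic bound stated in the introduction. For fixed $\beta$ and $t>\beta+1$, part (ii) with $s=t$ and part (iii) give $f^*=\Theta(\log n)$. The same holds for $\beta<t\le\beta+1$ if $\eta<(t-1)(1-\beta/t)$. When solo mining is profitable, that is $\beta<1$, the choice $s=2$ gives
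$$f^*\le\frac{\ln(n/t)}{\ln\bigl(2/(1+\beta)\bigr)}.$$
So the constant $1/\ln2$ in (iii) is optimal as $\beta\to0$.

One might hope to tolerate many more solo miners by accepting a small linear error. The next theorem shows that the error soon approaches that of a pool that does nothing against hidden members.

**Theorem 4.** *Let $f\le n-t$, and suppose that $\gamma:=t\big/\bigl(1+\frac{\beta n}{n-\beta}\bigr)>1$. Every fair $f$-tolerant $(t,0,\epsilon')$-EVP has*
$$\epsilon'\ge\Bigl(\frac{t-1}{n}-\gamma^{-\lfloor f/(t-1)\rfloor}\Bigr)CN-o(N).$$
*The pool that never pauses achieves $\epsilon'=\frac{t-1}{n-f}\,CN+O(\sqrt N\log\kappa)$.*

*Proof.* Put $\alpha=\beta/n$ and $d=\lfloor f/(t-1)\rfloor$. Let $\varepsilon$ be the limit inferior of $\epsilon'/(gN)$, and put $\sigma=(t-1)\alpha-\varepsilon$. The lower bound is equivalent to $\sigma\le\beta\gamma^{-d}$. We may assume $\sigma>0$ and $d\ge1$, since otherwise it is immediate.

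Apply Theorem 2 along a subsequence that attains $\varepsilon$, and set $z_m=\lambda_m-\alpha$. By (3), $z_m\ge(1-\alpha)y_m\ge0$. Inequality (5) with $h=1$ and $j=t-1$ then gives
$$tz_{m+t-1}+\sigma\le\Bigl(1+\frac\beta{1-\alpha}\Bigr)z_m=\frac{tz_m}{\gamma}.$$
Starting from $z_n\ge0$, induction yields $tz_{n-d(t-1)}\ge\gamma^d\sigma$. By (4), the left side is at most $\beta+\varepsilon-t\alpha\le\beta$. This proves the lower bound.

For the upper bound, note that $n-f\ge t>\beta$. The schedule $x\equiv0$ has $\ell_m=\beta/m$, so it satisfies (S). It violates (H) by at most
$$\frac{j\beta}{m+j}\le\frac{(t-1)\beta}{n-f}.$$
Theorem 1 gives the stated error. ∎

## 8 Discussion

Cost sharing supports an equilibrium under full participation, but that equilibrium is fragile. Once coalitions are somewhat larger than the break-even size, no fair pool stays coalition-safe across more than $O((\beta+1)\log n)$ possible solo miners. This does not make decentralized mining an equilibrium. FruitChain itself is a fair protocol and is subject to the same bounds.

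The lower bound uses three assumptions: the pool does not censor solo miners, it does not know their number in advance, and its validation results can be reused without leaving a trace. A pool that is to tolerate more solo miners must escape one of them, or settle for a weaker notion of equilibrium. Censorship would give up the fairness for which FruitChain was designed. Instances that are traceable to the member who received them lie outside our model, and may be a more useful direction.

When fruits are frequent, our bounds are close but need not coincide. For $t\ge e(\beta+1)$, the coefficient of $\ln(n/t)$ lies between $e(\beta-1)$ and $e(\beta+1)$. Determining it exactly appears to require the precise cost of imitating a solo miner during a pause, which we leave open.

## A Concentration bounds

We use Hoeffding's inequality in the following form. If $X$ is a sum of $K$ independent random variables with values in $\{0,1\}$, then for every $z>0$,
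$$\Pr\bigl[\,|X-E[X]|\ge z\,\bigr]\le2e^{-2z^2/K}.$$

The fruit indicators of a party's successive new queries are independent, even when the queries are chosen adaptively. Apply the inequality with $z=\Delta$ to the first $K$ new queries of each party, for every $K\le qN$. The total failure probability is at most $2nqN\,e^{-2\log^2\kappa/q}=\mathsf{negl}(\kappa)$. Taking the difference of two prefixes gives (E2).

For test (T2) in an honest execution, take $K\le nqT$ and $z=\sqrt T\log\kappa$. Each test fails with probability at most $2e^{-2\log^2\kappa/(nq)}=\mathsf{negl}(\kappa)$, and there are polynomially many tests.
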